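# The Value of Trust in Decentralized Online Learning with Learner-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) in decentralized online learning usually protects a single loss function, although a local learner is often one person who contributes in every round. We study algorithms that protect the entire stream of each of $n$ learners. The regret must then grow linearly with the horizon, so the relevant quantity is the long-run regret per learner and per round. We consider $G$-Lipschitz convex losses chosen by an adaptive adversary, and any compact convex decision set in $\mathbb R^d$ with Gaussian width $w$. For $n\epsilon\ge d$, we prove that the optimal value under $(\epsilon,0)$-DP with a trusted curator is $\Theta(Gw/\sqrt{n\epsilon})$. The $1/n$ rate that a curator achieves offline is therefore impossible, even in one dimension. If also $\epsilon\ge1$, a gossip algorithm whose messages are all public matches the curator up to the square root of a logarithm. For smaller $\epsilon$, trusted groups of $\widetilde O(1/\epsilon)$ learners suffice. The lower bound uses linear losses and forces the learner to stabilize an unstable dynamical system. On the Euclidean ball, it extends to oblivious adversaries with convex losses when $d$ exceeds a constant multiple of $(n\epsilon)^{2/3}$.

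## 1. Introduction

In decentralized online convex optimization (D-OCO), $n$ learners occupy the nodes of a graph. At round $t\in[T]$, learner $i$ plays $\mathbf x_i(t)$ from a convex set $\mathcal K\subset\mathbb R^d$, and an adversary then assigns it a convex loss $f_{t,i}$. The learners exchange messages with their neighbors in order to control the regret
$$R_{T,i}=\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\mathbf x_i(t))-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\mathbf x).$$
Without privacy, $\widetilde O(n\rho^{-1/4}\sqrt T)$ regret is achievable, where $\rho$ is the spectral gap of the gossip matrix (Wan et al., 2024).

Wang et al. (2025) asked for a pure DP guarantee that does not deteriorate with $T$. Their algorithm PD-FTGL provides one at little cost in regret. Two questions remain if the learners are people who keep their data on their own devices.

- **What does it cost to protect a person?** PD-FTGL hides one loss $f_{t,i}$. For the whole stream $f_{1,i},\dots,f_{T,i}$, its guarantee becomes $(\epsilon T,0)$-DP. Running it with parameter $\epsilon/T$ makes its regret bound vacuous for large $T$.
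- **What does it cost to trust nobody?** PD-FTGL gossips gradient sums before adding noise, so only its decisions are private. In averaging, and in convex optimization with fixed losses, removing the trusted party raises the error from order $1/n$ to order $1/\sqrt n$ (Bassily et al., 2014; Duchi & Rogers, 2019).

We answer both questions for adaptive adversaries and long horizons. Suppose that learners trust each other only within clusters of size $m$. The case $m=1$ means no trust, and $m=n$ is a trusted curator. Let $\mathcal I=n\epsilon\min\{1,m\epsilon\}$, and let $w$ be the Gaussian width of $\mathcal K$. For $G$-Lipschitz losses, $\mathcal I\ge d$, and all large $T$, the minimax value of $\mathbb E[R_{T,i}]/(nT)$ under learner-level $(\epsilon,0)$-DP is of order
$$\frac{Gw}{\sqrt{n\epsilon\min\{1,m\epsilon\}}},$$
up to a factor $\sqrt{\ln(e+n\epsilon)}$. This factor disappears once $m\epsilon\ge\frac12\ln(e+n\epsilon)$, and in particular for a curator.

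In this regime, trust in more than $\widetilde O(1/\epsilon)$ peers improves the regret only by a constant factor. The bound for $m=n$ also covers secure aggregation and shuffling, because it applies whenever the decisions are $(\epsilon,0)$-DP.

The lower bound cannot come from a packing of comparators, since a good comparator has a description of $\widetilde O(d)$ bits. Our adversary instead runs a hidden no-regret learner and chooses losses that push it away from the real learner. The real learner has small regret only if it stays close to the hidden one. While the two are close, the hidden state expands in volume, at a rate that we bound from below using $w$. Tracking this state requires more information than pure DP permits.

For the upper bound, each cluster releases weakly biased random bits. Each learner monitors the correlation of its own gradients with those bits and falls silent if it becomes too large. This gives pure DP with a signal of order $T^{-1/2}$ per round, whereas basic composition allows only order $T^{-1}$.

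## 2. Related Work

### 2.1. Private Online Learning with a Curator

Most previous work protects one round. Tree-based aggregation gives sublinear regret in that model (Jain et al., 2012; Smith & Thakurta, 2013; Kairouz et al., 2021). Against oblivious adversaries, $\widetilde O(d^2\sqrt T+d^5/\epsilon)$ regret is possible (arXiv:2612.28113). Asi et al. (2023) prove lower bounds for adaptive adversaries and many experts. Those bounds do not transfer to our model, where no round is controlled by a single person.

When a person affects every round slightly, noisy no-regret learning and advanced composition give error of order $1/n$ under approximate DP (Kearns et al., 2014). For offline convex optimization, approximate DP can be converted into pure DP at a cost depending on the dimension (Lin et al., 2025). Our results rule out such a conversion against adaptive adversaries.

Gaussian width appears in upper bounds for private empirical risk minimization (Talwar et al., 2014). Nikolov (2023) obtains an upper bound of the form $w/\sqrt{n\epsilon}$ for offline pure-DP mean estimation. For both of these offline problems, the optimal error in fixed dimension is of order $1/n$.

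### 2.2. Private Learning without a Curator

Private D-OCO is studied by Li et al. (2018) and Wang et al. (2025), with one loss as the unit of privacy. We reuse the block-decoupled accelerated gossip of Wang et al. (2025).

Our randomizer has three antecedents. Bun et al. (2018) show that composed randomized response is close to a pure-DP mechanism with square-root composition. Ohrimenko et al. (2022) give an online version. Feldman & Zrnic (2021) remove individuals who exhaust a privacy budget. Our filter uses realized correlations and works for any cluster size.

Our adaptive lower bound borrows the volume argument behind data-rate theorems in control (Tatikonda & Mitter, 2004) and the Gaussian smoothing of Abernethy et al. (2014). Our oblivious lower bound adapts the hidden-subspace losses of Marsden et al. (2022) and Menart & Nikolov (2025). Table 1 summarizes the comparison.

*Table 1. Long-run regret per learner and per round under learner-level DP, with $G=1$. Our pure-DP rows assume $\mathcal I\ge d$. The last row assumes the conditions of Theorem 3.9.*

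| Reference | Losses | Trust | Privacy | Regret |
|---|---|---|---|---|
| Wang et al. (2025), run with $\epsilon/T$ | adversarial | all links | $(\epsilon,0)$ | vacuous bound |
| Bassily et al. (2014) | fixed in time, unit ball | curator | $(\epsilon,0)$ | $O(d/(n\epsilon))$ |
| Corollary 3.7 | adaptive | curator | $(\epsilon,0)$ | $\Theta(w/\sqrt{n\epsilon})$ |
| Corollary 3.7 | adaptive | none | $(\epsilon,0)$ | $\widetilde\Theta(w/\sqrt{n\min\{\epsilon,\epsilon^2\}})$ |
| Theorem 3.9 | adaptive | curator | $(\epsilon,\delta)$ | $\Theta(w\sqrt{\ln(1/\delta)}/(n\epsilon))$ |

## 3. Main Results

We give the model, then the algorithm, and then the lower bounds. The proofs are in the appendix.

### 3.1. Assumptions and Definitions

Let $\|\cdot\|$ be the Euclidean norm and let $Z\sim\mathcal N(\mathbf 0,I_d)$.

**Assumption 3.1.** The set $\mathcal K$ is compact and convex, contains $\mathbf 0$, and has diameter $D>0$.

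**Assumption 3.2.** Every loss is convex and $G$-Lipschitz on $\mathcal K$. The symbol $\nabla f$ denotes a fixed choice of subgradient with norm at most $G$.

**Assumption 3.3.** The gossip matrix $P$ is supported on the graph, symmetric, doubly stochastic, and positive semidefinite. Its second singular value satisfies $\rho=1-\sigma_2(P)>0$.

The support function and the Gaussian width of $\mathcal K$ are
$$h(\mathbf s)=\max_{\mathbf x\in\mathcal K}\langle\mathbf s,\mathbf x\rangle,\qquad w=\mathbb E\,h(Z).$$
Considering the two endpoints of a diameter shows that $w\ge D/\sqrt{2\pi}$.

The learners are partitioned into $n/m$ *clusters* of size $m$. An algorithm builds a public *transcript*, which contains all decisions, in a fixed order of steps. At each step, one cluster appends a decision or a message. Its distribution depends only on the transcript so far and on the losses that this cluster has received. By conditioning, this covers private coins and private memory within a cluster. It excludes secrets shared between clusters. For $m=n$, it covers every online algorithm.

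An *adaptive* adversary is a rule that maps the transcript, including the current decisions, to the current losses. A *lagged* adversary sees only earlier rounds. An *oblivious* adversary ignores the transcript.

**Definition 3.4.** Two adversaries are neighbors if there is a learner $j$ such that, on every transcript, they assign the same losses to all learners other than $j$. An algorithm is *learner-level $(\epsilon,\delta)$-DP* if its transcript laws under any two neighbors satisfy $\mathbb P(S)\le e^\epsilon\,\mathbb P'(S)+\delta$ for every event $S$.

Throughout, we write
$$\mathcal I=n\epsilon\min\{1,m\epsilon\},\qquad \ell=\ln(e+n\epsilon).$$

### 3.2. Our FD-FTPL

Our algorithm is called filtered decentralized follow-the-perturbed-leader (FD-FTPL). Its parameters are
$$a=\frac{1}{\sqrt{T\left(16m/\epsilon+128\ell/\epsilon^2\right)}},\qquad L=\left\lceil\frac4{\sqrt\rho}\ln\frac{T\sqrt{14nd}}{am}\right\rceil,\qquad \theta=\frac1{1+\sqrt{1-\sigma_2^2(P)}},$$
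$$s=\frac Ga\sqrt{\frac{2\pi n}m},\qquad \sigma=s\sqrt T,\qquad \lambda=\frac{4nG\sqrt{LT}}D.$$
Decisions are gradients of the potential
$$\Phi(\mathbf y)=\mathbb E\,\phi(\mathbf y+\sigma Z),\qquad \phi(\mathbf y)=\max_{\mathbf x\in\mathcal K}\Big\{\langle\mathbf y,\mathbf x\rangle-\frac\lambda2\|\mathbf x\|^2\Big\}.\tag{1}$$
The function $\Phi$ is convex and $(1/\lambda)$-smooth. Its gradient is the expected projection of $(\mathbf y+\sigma Z)/\lambda$ onto $\mathcal K$, and hence lies in $\mathcal K$.

**Algorithm 1** FD-FTPL

1. Set $q_i=0$ for every learner $i$. Divide the rounds into consecutive blocks $\mathcal T_1,\mathcal T_2,\dots$ of length $L$, the last possibly shorter.
2. At each round $t\in\mathcal T_z$:
   - Learner $i$ plays $\mathbf x_i(t)=\nabla\Phi\big(-\sum_{z'\le z-2}\mathbf d_i^L(z')\big)$.
   - If $|q_i|<\epsilon/4$, it sets $\mathbf u_{t,i}=\nabla f_{t,i}(\mathbf x_i(t))/G$. Otherwise it is *silent* and sets $\mathbf u_{t,i}=\mathbf 0$.
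   - Each cluster $C$ publishes $\mathbf b_{t,C}\in\{\pm1\}^d$, with independent coordinates and mean $\mathbf p_{t,C}=a\sum_{i\in C}\mathbf u_{t,i}$.
   - Each $i\in C$ updates $q_i\leftarrow q_i+a\langle\mathbf u_{t,i},\mathbf b_{t,C}\rangle$.
3. After block $z$, each $i\in C$ sets $\mathbf d_i^{-1}(z)=\mathbf d_i^0(z)=\frac{nG}{am}\sum_{t\in\mathcal T_z}\mathbf b_{t,C}$.
4. During block $z+1$, the learners perform one gossip step per round, for $k=0,\dots,L-1$:
$$\mathbf d_i^{k+1}(z)=(1+\theta)\sum_jP_{ij}\mathbf d_j^k(z)-\theta\,\mathbf d_i^{k-1}(z).$$

**Theorem 3.5.** *Suppose Assumptions 3.1–3.3 hold and $T\ge\max\{d,m\epsilon\}$. Then Algorithm 1 is learner-level $(\epsilon,0)$-DP. For every adaptive adversary and every $i$,*
$$\mathbb E[R_{T,i}]\le4nGD\sqrt{LT}+33\,nGwT\sqrt{\frac1{n\epsilon}+\frac{8\ell}{nm\epsilon^2}}.$$

**Remark.** The first term is $\widetilde O(n\rho^{-1/4}\sqrt T)$, as in the non-private case. The second does not depend on the graph. For $m=1$, each learner randomizes its own gradients, and no unprotected information leaves it. The privacy proof relies on $q_i$ depending only on the transcript and on learner $i$'s data. For a fixed transcript, changing one learner cannot change when another falls silent.

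### 3.3. Our Lower Bounds

The following results place no restriction on communication or computation.

**Theorem 3.6.** *Under Assumption 3.1, consider any learner-level $(\epsilon,0)$-DP algorithm with clusters of size $m$. For every $T$ and $i$, some adaptive adversary with linear $G$-Lipschitz losses forces*
$$\mathbb E[R_{T,i}]\ge\frac{nGwT}{3200\sqrt{\mathcal I+d}}.$$
*Some lagged adversary with such losses forces the same bound minus $nGD\sqrt{T\mathcal I/2}$.*

Let $V_m(T)$ be the minimax value of $\max_i\mathbb E[R_{T,i}]/(nT)$, over learner-level $(\epsilon,0)$-DP algorithms with clusters of size $m$ and adaptive adversaries.

**Corollary 3.7.** *Suppose Assumptions 3.1–3.3 hold, $\mathcal I\ge d$, and $T\ge\max\{d,\,m\epsilon,\,L\mathcal ID^2/w^2\}$. Then*
$$\Omega\big(Gw/\sqrt{\mathcal I}\big)\le V_m(T)\le O\big(Gw\sqrt{\ell/\mathcal I}\big).$$
*If also $m\epsilon\ge\ell/2$, which holds for $m=n$, then $V_m(T)=\Theta(Gw/\sqrt{n\epsilon})$. All constants are universal, and Algorithm 1 attains the upper bounds.*

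**Remark.** Since $L$ is logarithmic in $T$, the horizon condition holds for all large $T$. The same conclusions hold for lagged adversaries if $T$ also exceeds a universal multiple of $\mathcal I^2D^2/w^2$. For the trace-norm ball of $p\times q$ matrices with radius $\tau$, used in the experiments of Wang et al. (2025), we have $w=\Theta(\tau\sqrt{p+q})$.

In high dimension, the adversary does not need to see the decisions.

**Theorem 3.8.** *Let $\mathcal K$ be the unit Euclidean ball, and suppose $\mathcal I+d\le d^{3/2}/1600$. Consider any learner-level $(\epsilon,0)$-DP algorithm with clusters of size $m$. For every $T$ and $i$, some oblivious adversary satisfying Assumption 3.2 forces $\mathbb E[R_{T,i}]=\Omega(nGwT/\sqrt{\mathcal I+d})$.*

**Remark.** Some condition on $d$ is necessary here. For $T\ge n\epsilon$, a curator can run the algorithm of arXiv:2612.28113 with parameter $\epsilon'=n\epsilon/(2T)$ on the loss of a uniformly random learner in each round. Changing one $f_{t,j}$ changes probabilities by a factor of at most $1+(e^{\epsilon'}-1)/n\le e^{\epsilon/T}$, so whole streams are protected. Against oblivious adversaries, the regret per learner and per round is $\widetilde O(d^2/\sqrt T+d^5/(n\epsilon))$.

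Finally, we determine how a curator's advantage returns as $\delta$ increases from $e^{-n\epsilon}$.

**Theorem 3.9.** *There is a universal constant $C_0$ with the following property. Suppose Assumptions 3.1 and 3.2 hold, $m=n$, $\epsilon\le1$, $\delta\le\epsilon^4$, and $C_0d\le\ln(1/\delta)\le n\epsilon$. For every $T$, the minimax expected regret of learner-level $(\epsilon,\delta)$-DP algorithms against adaptive adversaries is*
$$\Theta\Big(nGD\sqrt T+GwT\sqrt{\ln(1/\delta)}\big/\epsilon\Big).$$

**Remark.** Offline, the error is $O(GDd/(n\epsilon))$ however small $\delta$ is. Online, it keeps growing with $\ln(1/\delta)$ until it meets the pure-DP rate.

## 4. Conclusion and Future Work

We determined the long-run regret of D-OCO under learner-level pure DP against adaptive adversaries, for every convex decision set with $\mathcal I\ge d$. The bounds are tight up to constants for a curator, and up to $\sqrt\ell$ for every cluster size. Several questions remain open. We do not know whether the factor $\sqrt\ell$ is needed for small clusters, or what the optimal rate is for general sets when $\mathcal I<d$. We have not treated strongly convex losses, and our algorithm is not projection-free.

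## A. Proof of the Privacy Guarantee in Theorem 3.5

The definition of $a$ and the condition $T\ge\max\{d,m\epsilon\}$ give
$$a^2mT\le\frac\epsilon{16},\qquad a^2T\le\frac{\epsilon^2}{128\ell},\qquad am\le\frac14,\qquad a\sqrt d\le\frac\epsilon8.\tag{2}$$
In particular $\|\mathbf p_{t,C}\|\le am\le1/4$, so the bits are well defined. Each update changes $q_i$ by at most $a\sqrt d$, and $q_i$ stays fixed once learner $i$ is silent. Hence $|q_i|\le3\epsilon/8$ at all times.

The transcript is a function of the bits. Fix all the bits, and take neighboring adversaries that differ at learner $j\in C$. Primes denote quantities under the second adversary. The decisions agree in the two executions. For $i\ne j$, so do the losses, counters and vectors $\mathbf u_{t,i}$.

Only cluster $C$ therefore contributes to the likelihood ratio. Dropping the index $C$, the logarithm of this ratio is
$$\sum_{t=1}^T\sum_{l=1}^d\big[\ln(1+p_{t,l}b_{t,l})-\ln(1+p'_{t,l}b_{t,l})\big].$$
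Let $\chi(y)=\ln(1+y)-y$. On $[-1/2,1/2]$ its derivative has absolute value at most $2|y|$, so $|\chi(y)-\chi(y')|\le(|y|+|y'|)|y-y'|$. The linear terms sum to
$$\sum_t\langle\mathbf p_t-\mathbf p_t',\mathbf b_t\rangle=q_j-q_j',$$
where the counters take their final values. By Cauchy–Schwarz, the absolute log-likelihood ratio is at most
$$|q_j-q_j'|+\sum_t\big(\|\mathbf p_t\|+\|\mathbf p_t'\|\big)\|\mathbf p_t-\mathbf p_t'\|\le\frac{3\epsilon}4+4a^2mT\le\epsilon.\qquad\blacksquare$$

## B. Proof of the Regret Bound in Theorem 3.5

Let $\mathcal F_t$ be the history up to and including the losses of round $t$, but before its noise is drawn. The next lemma is proved in Appendix C.

**Lemma B.1.** *Let $\boldsymbol\mu_t$ be $\mathcal F_t$-measurable with $\|\boldsymbol\mu_t\|\le nG$. Let $\boldsymbol\xi_t$ be $\mathcal F_{t+1}$-measurable and satisfy*
$$\mathbb E[F(\boldsymbol\xi_t)\mid\mathcal F_t]\le\mathbb E\,F(sZ)\quad\text{for all convex Lipschitz }F.\tag{3}$$
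*Put $\mathbf y_t=-\sum_{\tau\le t}(\boldsymbol\mu_\tau+\boldsymbol\xi_\tau)$, and define $\Phi$ by (1) with $\sigma=s\sqrt T$. For each $t$, fix $t^\circ\ge0$ with $0\le t-1-t^\circ\le2L$. Then*
$$\mathbb E\Big[\max_{\mathbf x\in\mathcal K}\sum_t\langle\boldsymbol\mu_t,\nabla\Phi(\mathbf y_{t^\circ})-\mathbf x\rangle\Big]\le3\sigma w+\frac{\lambda D^2}2+\frac{7TLn^2G^2}{2\lambda}.$$

We apply it with
$$\boldsymbol\mu_t=G\sum_j\mathbf u_{t,j},\qquad\boldsymbol\xi_t=\frac Ga\sum_C(\mathbf b_{t,C}-\mathbf p_{t,C}),\qquad t^\circ=\max\{z-2,0\}L\ \text{ for }t\in\mathcal T_z.$$

**Noise.** A centered variable in $[-2,2]$ is dominated in convex order by $2\zeta$, where $\zeta$ is a random sign. By Jensen's inequality conditional on the sign, $2\zeta$ is dominated by $\sqrt{2\pi}\,\mathcal N(0,1)$. Given $\mathcal F_t$, the centered bits are independent. Replacing them one at a time proves (3).

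**Silence.** The counter $q_i$ is the sum of a drift and a martingale. The drift is at most $a^2mT\le\epsilon/16$ in absolute value. The martingale has increments $a\langle\mathbf u_{t,i},\mathbf b_{t,C}-\mathbf p_{t,C}\rangle$, which are conditionally sub-Gaussian with variance proxy $a^2$ by Hoeffding's lemma. By the maximal Azuma–Hoeffding inequality and (2), learner $i$ ever falls silent with probability at most
$$2\exp\Big(-\frac{(\epsilon/8)^2}{2a^2T}\Big)\le2e^{-\ell}=\frac2{e+n\epsilon}\le\frac1{\sqrt{en\epsilon}}.\tag{4}$$

**Consensus.** We use the following result.

**Lemma B.2** (Proposition 1 in Ye et al., 2023). *Under Assumption 3.3, let $X^{-1}=X^0$ and $X^{k+1}=(1+\theta)PX^k-\theta X^{k-1}$, with $\theta$ as in Section 3.2. For $\bar X=\frac1n\mathbf 1\mathbf 1^\top X^0$,*
$$\|X^L-\bar X\|_F\le\sqrt{14}\,\big(1-(1-1/\sqrt2)\sqrt\rho\big)^L\,\|X^0-\bar X\|_F.$$

The vectors $\mathbf d_i^0(z)$ have norm at most $nGL\sqrt d/(am)$, and their average is $\sum_{t\in\mathcal T_z}(\boldsymbol\mu_t+\boldsymbol\xi_t)$. Each $\mathbf d_i^L(z)$ thus differs from this average by at most
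$$\sqrt{14n}\,e^{-L\sqrt\rho/4}\,\frac{nGL\sqrt d}{am}\le\frac{nGL}T.$$
Let $\bar{\mathbf x}_t=\nabla\Phi(\mathbf y_{t^\circ})$. Summing over at most $T/L$ blocks and using smoothness gives $\|\mathbf x_j(t)-\bar{\mathbf x}_t\|\le nG/\lambda$ for all $j$.

**Regret.** By Lipschitz continuity and convexity, every $\mathbf x\in\mathcal K$ satisfies
$$f_{t,j}(\mathbf x_i(t))-f_{t,j}(\mathbf x)\le\langle\nabla f_{t,j}(\mathbf x_j(t)),\bar{\mathbf x}_t-\mathbf x\rangle+3nG^2/\lambda.$$
Replacing the gradient by $G\mathbf u_{t,j}$ costs at most $GD$ if $j$ is silent, and nothing otherwise. Summing over $t$ and $j$, and using Lemma B.1 and (4), we obtain
$$\mathbb E[R_{T,i}]\le3\sigma w+\frac{\lambda D^2}2+\frac{13TLn^2G^2}{2\lambda}+\frac{nGDT}{\sqrt{en\epsilon}}.$$
The two middle terms sum to at most $4nGD\sqrt{LT}$. The last is at most $2nGwT/\sqrt{n\epsilon}$, since $D\le\sqrt{2\pi}\,w$. Finally,
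$$\sigma=\sqrt{32\pi}\;nGT\sqrt{\frac1{n\epsilon}+\frac{8\ell}{nm\epsilon^2}},$$
and $3\sqrt{32\pi}<31$. $\blacksquare$

## C. Proof of Lemma B.1

Since $\phi(\mathbf y+\mathbf v)\le\phi(\mathbf y)+h(\mathbf v)$, raising the smoothing scale from $\sigma$ to $\sigma'$ raises $\Phi$ by at most $(\sigma'-\sigma)w$. Let $\kappa=s^2w/(2\sigma)$, so that $T\kappa=\sigma w/2$. Taking $\sigma'=\sqrt{\sigma^2+ks^2}$ gives
$$\mathbb E\,\Phi(\mathbf y+s\sqrt k\,Z)\le\Phi(\mathbf y)+k\kappa.\tag{5}$$
Applying (3) from the last term to the first shows that a sum of $k$ consecutive $\boldsymbol\xi_t$ is dominated in convex order by $s\sqrt k\,Z$, conditionally on the preceding history. In particular, it has conditional mean zero.

We first ignore the delay. By (3), (5) and smoothness,
$$\mathbb E[\Phi(\mathbf y_t)\mid\mathcal F_t]\le\Phi(\mathbf y_{t-1})-\langle\boldsymbol\mu_t,\nabla\Phi(\mathbf y_{t-1})\rangle+\frac{n^2G^2}{2\lambda}+\kappa.$$
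We have $\Phi(\mathbf 0)\le\sigma w$ and $\Phi\ge\phi\ge h-\lambda D^2/2$. Moreover,
$$\mathbb E\,h\Big(-\sum_t\boldsymbol\mu_t\Big)\le\mathbb E\,h(\mathbf y_T)+\mathbb E\,h\Big(\sum_t\boldsymbol\xi_t\Big)\le\mathbb E\,h(\mathbf y_T)+\sigma w.$$
Telescoping therefore yields
$$\mathbb E\Big[\max_{\mathbf x\in\mathcal K}\sum_t\langle\boldsymbol\mu_t,\nabla\Phi(\mathbf y_{t-1})-\mathbf x\rangle\Big]\le\frac52\sigma w+\frac{\lambda D^2}2+\frac{Tn^2G^2}{2\lambda}.\tag{6}$$

To account for the delay, let $\Xi=\sum_{t^\circ<\tau<t}\boldsymbol\xi_\tau$ and
$$B=\Phi(\mathbf y_{t^\circ}-\Xi)-\Phi(\mathbf y_{t^\circ})+\langle\nabla\Phi(\mathbf y_{t^\circ}),\Xi\rangle.$$
By (5), $\mathbb EB\le2L\kappa$. Since $\Phi$ is convex and $(1/\lambda)$-smooth,
$$\|\nabla\Phi(\mathbf y_{t^\circ}-\Xi)-\nabla\Phi(\mathbf y_{t^\circ})\|^2\le2B/\lambda.$$
Also $\|\mathbf y_{t-1}-(\mathbf y_{t^\circ}-\Xi)\|\le2LnG$. Hence
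$$\langle\boldsymbol\mu_t,\nabla\Phi(\mathbf y_{t^\circ})-\nabla\Phi(\mathbf y_{t-1})\rangle\le\frac{2Ln^2G^2}\lambda+nG\sqrt{\frac{2B}\lambda}\le\frac{3Ln^2G^2}\lambda+\frac B{2L}.$$
The expected sum of these terms is at most $3TLn^2G^2/\lambda+\sigma w/2$. Adding (6) completes the proof. $\blacksquare$

## D. Proof of Theorem 3.6 and Corollary 3.7

We first bound the information in a transcript, by a hybrid argument familiar from local privacy.

**Lemma D.1.** *Consider a learner-level $(\epsilon,0)$-DP algorithm with clusters of size $m$. Let $\mathbb P$ be its transcript law under any adversary, and $\mathbb Q$ its law under zero losses. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\mathcal I$.*

*Proof.* Let $\mathbb P^C$ be the law when the adversary is modified to give zero losses to cluster $C$. By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is a sum over the steps of the algorithm. The steps taken by $C$ contribute exactly $\mathrm{KL}(\mathbb P\|\mathbb P^C)$.

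By group privacy, $\mathbb P$ and $\mathbb P^C$ are within a factor $e^{m\epsilon}$ of each other. This implies $\mathrm{KL}(\mathbb P\|\mathbb P^C)\le\min\{m\epsilon,(m\epsilon)^2/2\}$ (Bun & Steinke, 2016). Summing over the $n/m$ clusters proves the claim. $\square$

The next lemma is the core of the lower bound, and is proved in Appendix E.

**Lemma D.2.** *Let $J\ge0$ and $\eta=T/(400\sqrt{J+d})$, and suppose $\eta w\ge D\sqrt T$. There are a distribution $\nu$ on $\mathbb R^d$ and maps $\mathbf g_t=\mathbf g_t(\omega,\hat{\mathbf x}_1,\dots,\hat{\mathbf x}_t)$ with $\|\mathbf g_t\|\le1$ such that the following holds. Let $\omega\sim\nu$. Suppose that the joint law of $\omega$ and $(\hat{\mathbf x}_t)_{t\le T}\in\mathcal K^T$ has KL divergence at most $J$ from $\nu\otimes\hat{\mathbb Q}$, for some law $\hat{\mathbb Q}$. Then*
$$Y=h\Big(\sum_t\mathbf g_t\Big)-\sum_t\langle\mathbf g_t,\hat{\mathbf x}_t\rangle\qquad\text{satisfies}\qquad\mathbb EY\ge\frac{\eta w}8.$$

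Take $J=\mathcal I$, and give every learner the loss $-G\langle\mathbf g_t,\cdot\rangle$. The claimed bound is $nG\eta w/8$. It suffices to prove it for a randomized adversary, whose coins can then be fixed.

**Short horizons.** Let $\mathbf g_t$ be an independent random sign times a unit vector along a diameter of $\mathcal K$. Khintchine's inequality gives
$$\mathbb E[R_{T,i}]\ge nGD\sqrt{T/8}.\tag{7}$$
This proves both claims when $\eta w<D\sqrt T$. From now on, assume $\eta w\ge D\sqrt T$.

**Adaptive adversary.** Draw $\omega\sim\nu$ and use the maps of Lemma D.2 with $\hat{\mathbf x}_t=\mathbf x_i(t)$. Lemma D.1, applied for each $\omega$, and data processing verify the KL condition. Since $R_{T,i}=nGY$, the first claim follows.

**Lagged adversary.** Use instead
$$\hat{\mathbf x}_t=\mathbb E_{\mathbb Q}[\mathbf x_i(t)\mid\mathbf x_i(1),\dots,\mathbf x_i(t-1)].$$
This is a fixed function of earlier decisions, so the adversary is lagged and the KL condition still holds. Now
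$$R_{T,i}=nG\Big(Y-\sum_t\langle\mathbf g_t,\mathbf x_i(t)-\hat{\mathbf x}_t\rangle\Big).$$
Given $\omega$ and the earlier decisions of learner $i$, let $k_t$ be the KL divergence of the conditional law of $\mathbf x_i(t)$ from its conditional law under $\mathbb Q$. By Pinsker's inequality, the $t$-th inner product has conditional mean at most $D\sqrt{k_t/2}$. The chain rule gives $\sum_t\mathbb Ek_t\le\mathcal I$. By Cauchy–Schwarz, the expected sum is at most $D\sqrt{T\mathcal I/2}$. This proves Theorem 3.6.

**Corollary 3.7.** The lower bound follows from $\mathcal I+d\le2\mathcal I$. The horizon condition gives $D\sqrt{L/T}\le w/\sqrt{\mathcal I}$. The quantity $\frac1{n\epsilon}+\frac{8\ell}{nm\epsilon^2}$ in Theorem 3.5 is at most $9\ell/\mathcal I$. If $m\epsilon\ge\ell/2$, it is at most $17/(n\epsilon)$, and $\mathcal I\ge n\epsilon/2$. Finally, $n\epsilon\ge\mathcal I\ge1$ implies $n\epsilon\ge\ell/2$, which covers $m=n$. $\blacksquare$

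## E. Proof of Lemma D.2

We use a standard consequence of data processing. For laws $\mathbb P,\mathbb Q$ and an event $S$,
$$\mathbb P(S)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2}{\ln(1/\mathbb Q(S))}.\tag{8}$$

**The potential.** Let $U(\mathbf s)=\mathbb E\,h(\mathbf s+\eta Z)$ and $\Gamma=U-h$. The function $U$ is convex and infinitely differentiable. Gaussian integration by parts gives its Hessian as
$$H(\mathbf s)=\eta^{-1}\,\mathbb E[\nabla h(\mathbf s+\eta Z)Z^\top].$$
We claim that
$$\Gamma(\mathbf s)\le\eta w,\qquad\Gamma(\mathbf s)\le\eta^2\operatorname{tr}H(\mathbf s),\qquad\|H(\mathbf s)\|_F\le D/\eta.\tag{9}$$
The first inequality is subadditivity of $h$. The second follows by taking expectations in $h(\mathbf s)\ge h(\mathbf s+\eta Z)-\eta\langle\nabla h(\mathbf s+\eta Z),Z\rangle$. The third follows from Bessel's inequality for each row, together with $\|\nabla h\|\le D$.

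**The adversary.** Set
$$r=\frac{2\eta w}T,\qquad\beta=\frac\eta{12\sqrt d},\qquad\psi(\mathbf e)=\frac{\mathbf e}{\sqrt{r^2+\|\mathbf e\|^2}},$$
and let $\nu$ have density proportional to $e^{-\|\omega\|/\beta}$. Define
$$\mathbf s_1=\omega,\qquad\mathbf c_t=\nabla U(\mathbf s_t),\qquad\mathbf s_{t+1}=\mathbf s_t+\psi(\mathbf c_t-\hat{\mathbf x}_t).$$
Here $\mathbf c_t$ is the decision of the hidden learner. Let $\tau$ be the first $t\le T$ with $\Gamma(\mathbf s_t)\le\eta w/2$, and let $\tau=T+1$ if there is none. Put $\mathbf g_t=\mathbf s_{t+1}-\mathbf s_t$ for $t<\tau$, and $\mathbf g_t=\mathbf 0$ otherwise.

Call round $t$ *close* if $\|\mathbf c_t-\hat{\mathbf x}_t\|\le r$. Let $S$ be the event that $\tau=T+1$ and at least $T/2$ rounds are close.

**Step 1: small regret requires $S$.** By convexity, $\sum_{t<\tau}\langle\mathbf g_t,\mathbf c_t\rangle\le U(\mathbf s_\tau)-U(\omega)$. By subadditivity, $h(\sum_t\mathbf g_t)\ge h(\mathbf s_\tau)-h(\omega)$. Therefore
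$$Y\ge\Gamma(\omega)-\eta w+W,\qquad W=\big(\eta w-\Gamma(\mathbf s_\tau)\big)+\sum_{t<\tau}\langle\mathbf g_t,\mathbf c_t-\hat{\mathbf x}_t\rangle.$$
Every term of $W$ is nonnegative. If $\tau\le T$, the first term is at least $\eta w/2$. If $\tau=T+1$ and $S$ fails, more than $T/2$ rounds each contribute at least $r/\sqrt2$. Thus $W\ge\eta w/2$ outside $S$.

Jensen's inequality gives $\mathbb EU(\omega)\ge U(\mathbf 0)=\eta w$. Since $\nu$ is rotation invariant, $\mathbb E\|\omega\|=d\beta$, and $\mathbb E\|Z\|\ge\sqrt{d/2}$, we also have
$$\mathbb E\,h(\omega)=\frac{\mathbb E\|\omega\|}{\mathbb E\|Z\|}\,w\le\sqrt{2d}\,\beta w\le\frac{\eta w}8.$$
Consequently,
$$\mathbb EY\ge\frac{\eta w}2\big(1-\Pr[S]\big)-\frac{\eta w}8.\tag{10}$$

**Step 2: the dynamics expand volume.** Fix the entire sequence $(\hat{\mathbf x}_t)$, and let $M_t(\mathbf s)=\mathbf s+\psi(\nabla U(\mathbf s)-\hat{\mathbf x}_t)$.

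The map $M_t$ is injective. Indeed, suppose $M_t(\mathbf s)=M_t(\mathbf s')$, and write $\mathbf c=\nabla U(\mathbf s)$ and $\mathbf c'=\nabla U(\mathbf s')$. Then
$$\langle\mathbf s-\mathbf s',\mathbf c-\mathbf c'\rangle+\langle\psi(\mathbf c-\hat{\mathbf x}_t)-\psi(\mathbf c'-\hat{\mathbf x}_t),\mathbf c-\mathbf c'\rangle=0.$$
Both terms are nonnegative. Since $\psi$ is the gradient of a strictly convex function, $\mathbf c=\mathbf c'$, and hence $\mathbf s=\mathbf s'$.

The Jacobian of $M_t$ is $I_d+AH$, where $A$ is the Jacobian of $\psi$ at $\mathbf e=\nabla U(\mathbf s)-\hat{\mathbf x}_t$. The matrix $A$ is symmetric, with smallest eigenvalue $r^2/(r^2+\|\mathbf e\|^2)^{3/2}$. Therefore
$$\det(I_d+AH)=\det(I_d+H^{1/2}AH^{1/2})\ge1.$$
In a close round $t<\tau$, we have $A\succeq I_d/(3r)$, and (9) gives $\operatorname{tr}H\ge w/(2\eta)$. Using $\ln(1+y)\ge y-y^2/2$ for $y\ge0$, and then $\eta^2w^2\ge D^2T$,
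$$\ln\det(I_d+AH)\ge\frac{\operatorname{tr}H}{3r}-\frac{\|H\|_F^2}{18r^2}\ge\frac T{12\eta^2}-\frac{D^2T^2}{72\eta^4w^2}\ge\frac T{16\eta^2}.$$

**Step 3: the event $S$ is unlikely.** Keep $(\hat{\mathbf x}_t)$ fixed, and let $\Omega$ be the set of $\omega$ for which $S$ occurs. The map $\Psi=M_T\circ\dots\circ M_1$ is smooth and injective. On $\Omega$, the logarithm of its Jacobian determinant is at least
$$T^2/(32\eta^2)=5000(J+d).$$
Since $\|\Psi(\omega)-\omega\|\le T$, the density of $\nu$ at $\Psi(\omega)$ is at least $e^{-T/\beta}$ times its density at $\omega$. Moreover, $T/\beta\le4800(J+d)$. A change of variables gives
$$1\ge\nu(\Psi(\Omega))\ge e^{200(J+d)}\,\nu(\Omega).$$
This holds for every fixed sequence, so $(\nu\otimes\hat{\mathbb Q})(S)\le e^{-200(J+d)}$. By (8), $\Pr[S]\le1/2$. Substituting into (10) proves the lemma. $\blacksquare$

## F. Proof of Theorem 3.8

Let $N=\lceil60(\mathcal I+d)/d\rceil$. The hypothesis implies $d\ge640N^2$. Since $w\le\sqrt d$, it suffices to prove a bound of $\Omega(nGT/\sqrt N)$. For $T<N$ this follows from (7), so assume $T\ge N$.

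Let $p=\lfloor d/2\rfloor$, and let $A$ be a $p\times d$ standard Gaussian matrix. Let $\mathbf v_1,\dots,\mathbf v_N$ be uniformly random orthonormal vectors in $\ker A$. Use $N$ phases of $\lfloor T/N\rfloor$ rounds, followed by zero losses. In phase $k$, every learner receives
$$F_k(\mathbf x)=G\max\big\{N^{-1/2}-\langle\mathbf v_k,\mathbf x\rangle,\ \|A\mathbf x\|/\|A\|_{\rm op}\big\}.$$
These losses are nonnegative and vanish at the unit vector $N^{-1/2}\sum_k\mathbf v_k$. Let $\mathbf z_k$ be the decision of learner $i$ at an independent, uniformly random round of phase $k$. Then
$$\mathbb E[R_{T,i}]=n\lfloor T/N\rfloor\sum_k\mathbb E\,F_k(\mathbf z_k).\tag{11}$$
Let $\Pi_k$ be the projection onto $\operatorname{span}(\mathbf z_1,\dots,\mathbf z_{k-1})$, and let $\mathbf r_k=\mathbf z_k-\Pi_k\mathbf z_k$.

Call phase $k$ *lucky* if $\|A\mathbf z_k\|<e^{-2}\sqrt p\,\|\mathbf r_k\|$. Suppose first that the points $\mathbf z_k$ are fixed. Given $A\mathbf z_1,\dots,A\mathbf z_{k-1}$, the vector $A\mathbf z_k$ is Gaussian with covariance $\|\mathbf r_k\|^2I_p$. The unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$, so phase $k$ is lucky with conditional probability at most $e^{-3p/2}$. The probability of at least $N/2$ lucky phases is thus at most
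$$2^Ne^{-3pN/4}\le e^{-dN/6}.$$
The same bound holds when the decisions are drawn from $\mathbb Q$, independently of the losses. By Lemma D.1 and (8), the probability in the actual game is at most $6(\mathcal I+\ln2)/(dN)\le1/10$.

Call phase $k$ *exposed* if $\|\Pi_k\mathbf v_k\|>1/(2\sqrt N)$. Given $A$ and the earlier phases, $\mathbf v_k$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. Hence $\mathbb E\|\Pi_k\mathbf v_k\|^2\le4N/d$. By Markov's inequality, applied twice, at least $N/4$ phases are exposed with probability at most $64N^2/d\le1/10$.

Finally, $\mathbb E\|A\|_{\rm op}\le2\sqrt d$, so $\|A\|_{\rm op}\le20\sqrt d$ with probability at least $9/10$. With probability at least $7/10$, this norm bound holds and at least $N/4$ phases are neither lucky nor exposed. Since $\langle\mathbf v_k,\mathbf z_k\rangle\le\|\Pi_k\mathbf v_k\|+\|\mathbf r_k\|$, each such phase satisfies
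$$F_k(\mathbf z_k)\ge G\max\Big\{\frac1{2\sqrt N}-\|\mathbf r_k\|,\ \frac{\|\mathbf r_k\|}{300}\Big\}\ge\frac G{1200\sqrt N}.$$
Substituting into (11) completes the proof. $\blacksquare$

## G. Proof of Theorem 3.9

Write $\Lambda=\ln(1/\delta)$.

**Upper bound.** In the notation of Lemma B.1, all learners play $\nabla\Phi(\mathbf y_{t-1})$. The curator takes $\boldsymbol\mu_t$ to be the sum of their gradients, and draws $\boldsymbol\xi_t\sim\mathcal N(\mathbf 0,s^2I_d)$ with $s^2=18G^2T\Lambda/\epsilon^2$.

Each noisy sum has sensitivity $2G$. By adaptive composition, the sequence is zero-concentrated DP with parameter $\gamma=2G^2T/s^2=\epsilon^2/(9\Lambda)$. It is therefore $(\gamma+2\sqrt{\gamma\Lambda},\delta)$-DP (Bun & Steinke, 2016), and $\gamma+2\sqrt{\gamma\Lambda}\le\epsilon$. Lemma B.1 with $L=1$ and $\lambda=4nG\sqrt T/D$ bounds the expected regret by
$$4nGD\sqrt T+13GwT\sqrt\Lambda/\epsilon.$$

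**Lower bound.** The first term is (7). For the second, we use group privacy as in Steinke & Ullman (2016). Let $k=\lfloor\Lambda/(2\epsilon)\rfloor$, so that $\Lambda/(4\epsilon)\le k\le n$. Define $\eta$ as in Lemma D.2 with $J=\Lambda$. Since $d\le\Lambda$, it suffices to force regret $\Omega(kG\eta w)$. If $\eta w<D\sqrt T$, this follows from (7).

Otherwise, give the losses of the adaptive adversary in Appendix D to $k$ learners, and zero losses to the rest. Then $R_{T,i}=kGY$. For each $\omega$, group privacy shows that the transcript law satisfies
$$\mathbb P_\omega(S)\le e^{k\epsilon}\mathbb Q(S)+\delta'\quad\text{for all }S,\qquad\delta'\le\frac{\delta e^{k\epsilon}}\epsilon\le\delta^{1/4}.$$
The measure $\min\{\mathbb P_\omega,e^{k\epsilon}\mathbb Q\}$ therefore has mass at least $1-\delta'\ge1/2$. Its normalization $\widetilde{\mathbb P}_\omega$ is within total variation distance $\delta'$ of $\mathbb P_\omega$, and
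$$\mathrm{KL}(\widetilde{\mathbb P}_\omega\|\mathbb Q)\le k\epsilon+\ln2\le\Lambda.$$
Lemma D.2 holds for arbitrary joint laws, so it applies to $\widetilde{\mathbb P}_\omega$. Since $|Y|\le DT$, in the actual game we have
$$\mathbb EY\ge\frac{wT}{3200\sqrt{\Lambda+d}}-2DTe^{-\Lambda/4}.$$
We have $D\le\sqrt{2\pi}\,w$ and $\Lambda\ge C_0d$. For a sufficiently large $C_0$, the second term is at most half of the first. Hence $\mathbb E[R_{T,i}]=\Omega(GwT\sqrt\Lambda/\epsilon)$. $\blacksquare$
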